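\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]

\title{On total completion time in the two-machine unit-time open shop\\ with time lags: a short hardness proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kubiak proved that minimizing total completion time in a two-machine open shop with unit-time operations and job-dependent time lags is NP-hard in the strong sense. His proof relies on the hardness of a special numerical matching problem, which he draws from Yu's work on makespan. This note gives a short reduction directly from 3-Partition. The list of numbers is padded with zeros, and each entry becomes one job whose time lag is an affine function of that entry. No other hardness result is used.
\end{abstract}

\section{Introduction}

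In the two-machine open shop with time lags, each of the jobs $J_1,\dots,J_n$ has one operation on machine $M_1$ and one on machine $M_2$, and the scheduler chooses which comes first. All jobs are available at time $0$. Operations are not interrupted, and a machine performs one operation at a time. At least $l_i\geq 0$ time units must pass between the end of the \emph{earlier} operation of $J_i$ and the start of its \emph{later} operation. The end of the later operation is the completion time $C_i$. We consider operations of length one, and we do not assume that starting times are integers. In the notation of Graham et al.\ \cite{GLLRK79}, minimizing total completion time is then the problem $O2|p_{ij}=1,l_i|\sum C_i$.

Yu \cite{Y96}, and Yu et al.\ \cite{YHL04}, established strong NP-hardness of makespan minimization in the two-machine flow shop with unit-time operations and time lags. They obtained the same for the open shop and for a restricted form of Numerical 3-Dimensional Matching. Brucker et al.\ \cite{BKCS04} showed that the two-machine unit-time open shop with time lags is strongly NP-hard for total completion time if the jobs have weights or release dates. Kubiak \cite{K21} removed the need for either. His reduction starts from a problem called Partition Restricted Numerical 3-Dimensional Matching, whose hardness he takes from a theorem in \cite{Y96}. That problem already asks, in effect, for a schedule that keeps both machines busy without a break. The combinatorial part of the proof therefore lies in the imported result.

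We prove Kubiak's theorem without that result and without any intermediate matching problem. All lags, increased by one, are made multiples of a number $m$. A job that waits exactly its lag then has both operations in the same residue class of time modulo $m$. The two machine orders and the $m$ residues split the jobs into $2m$ groups, and one summation shows that these groups solve 3-Partition. Two ingredients come from earlier work. The threshold, and the count that forces the earlier operations to the beginning of the schedule, are those of \cite{K21}. Starting from 3-Partition and filling the schedule with many jobs of a common lag goes back to \cite{Y96,YHL04}. The next section contains the whole proof.

\section{NP-hardness proof}

An instance of 3-Partition consists of positive integers $q$, $B$ and $a_1,\dots,a_k$, where $k=3q$, $B/4<a_i<B/2$ and $\sum_i a_i=qB$. The question is the following.

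\medskip
(Q) Can the indices of the list be split into $q$ sets $G$, each with $\sum_{i\in G}a_i=B$?
\medskip

\noindent
This problem is NP-complete in the strong sense \cite[problem SP15]{GJ79}, so we may take the numbers to be written in unary. From now on we use only that $B\geq 2$ and that $a_1,\dots,a_k$ are positive integers with sum $qB$.

We may assume that $q=2m$ is even. Otherwise append the number $B$ to the list and increase $k$ and $q$ by one. The new number has to form a set by itself, so the answer to Q does not change. Put
\[
n=qB,\qquad T=\frac n2=mB,
\]
and pad the list with zeros $a_{k+1}=\dots=a_n=0$. This does not change the answer either.

The open shop instance has jobs $J_1,\dots,J_n$, with time lags and a threshold for total completion time given by
\begin{equation}\label{lags}
l_i=T-1+m(a_i-1),\qquad F=T(3T+1).
\end{equation}
We call $J_{k+1},\dots,J_n$ the \emph{zero jobs}. The lags are non-negative because $T-m\geq 1$. The instance, written in unary, can be computed in polynomial time. Since the $n$ numbers $a_i$ add up to $n$,
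\begin{equation}\label{sum}
\sum_{i=1}^n(l_i+1)=nT=2T^2.
\end{equation}

Divide the interval $[0,2T]$ on each machine into unit slots, and group the slots into $q=2m$ disjoint \emph{tracks}, one for each machine $M_h$ and each $r\in\{1,\dots,m\}$. For $s=0,\dots,B-1$, this track contains
\begin{itemize}
\item the \emph{early slot} $s$, which is on $M_h$ and ends at $r+sm$;
\item the \emph{late slot} $s$, which is on the other machine and ends at $T+r+sm$.
\end{itemize}
The early slots of all the tracks cover $[0,T]$ on both machines, and the late slots cover $[T,2T]$. By (\ref{lags}), a job $J_i$ placed in early slot $s$ and late slot $s+a_i-1$ of one track waits exactly $l_i$ between its operations.

Suppose first that the answer to Q is yes. Give each of the $q$ sets $G$ its own track, and cut $0,\dots,B-1$ into consecutive blocks, one of length $a_i$ for each $i\in G$ with $a_i>0$. If the block of $i$ is $s,\dots,s+a_i-1$, place $J_i$ in early slot $s$ and late slot $s+a_i-1$. For each of the other $a_i-1$ numbers $u$ in the block, place a new zero job in early slot $u$ and late slot $u-1$; see Figure~\ref{track}. Altogether this takes $\sum_{i=1}^k(a_i-1)=n-k$ zero jobs, which is all of them. Each slot is used once and each job waits exactly its lag. The schedule is therefore feasible, and its total completion time is
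\[
2\sum_{t=T+1}^{2T}t=F.
\]

\begin{figure}[ht]
\centering
\begin{tabular}{r|cc|cc|ccc|}
$s$ & 0 & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
early slot $s$ & $J_1$ & $Z_1$ & $J_2$ & $Z_2$ & $J_3$ & $Z_3$ & $Z_4$\\
late slot $s$ & $Z_1$ & $J_1$ & $Z_2$ & $J_2$ & $Z_3$ & $Z_4$ & $J_3$\\ \hline
\end{tabular}
\caption{One track for $B=7$ and a set with $a_1=a_2=2$, $a_3=3$. The jobs $Z_1,\dots,Z_4$ are zero jobs.}
\label{track}
\end{figure}

Conversely, take a feasible schedule with $\sum C_i\leq F$, and let $x_i$ be the time at which the earlier operation of $J_i$ ends. Then $C_i\geq x_i+l_i+1$. The $j$th smallest of the $x_i$ is at least $\lceil j/2\rceil$, because among any $j$ operations at least $\lceil j/2\rceil$ share a machine. Hence, by (\ref{sum}),
\[
F\;\geq\;\sum_{i=1}^n C_i\;\geq\;\sum_{i=1}^n x_i+2T^2\;\geq\;T(T+1)+2T^2\;=\;F.
\]
Equality thus holds throughout. So the $x_i$ are $1,1,2,2,\dots,T,T$ in some order, which means that the earlier operations fill the early slots, and
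\begin{equation}\label{exact}
C_i-x_i=T+m(a_i-1)\qquad\text{for } i=1,\dots,n.
\end{equation}
As both machines are occupied during $[0,T]$, we also have $C_i>T$ for all $i$.

Fix the track of $M_h$ and $r$, and let $G$ be the set of indices of the $B$ jobs in its early slots. The later operations of these jobs share a machine, so they end at distinct times. These times exceed $T$ and, by (\ref{exact}) and $T=mB$, they are integers congruent to $r$ modulo $m$. The $B$ smallest such integers are $T+r+sm$ for $s=0,\dots,B-1$, while the $x_i$ with $i\in G$ are the numbers $r+sm$. Summing (\ref{exact}) over $G$ therefore gives
\[
BT\;\leq\;\sum_{i\in G}(C_i-x_i)\;=\;BT+m\Bigl(\sum_{i\in G}a_i-B\Bigr),
\]
that is, $\sum_{i\in G}a_i\geq B$. The $q$ sets $G$ obtained from the $q$ tracks partition $\{1,\dots,n\}$, and the whole list adds up to $qB$. Each set must then have sum exactly $B$, and the answer to Q is yes. We have proved Kubiak's theorem.

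\begin{theorem}
Minimizing total completion time in a two-machine open shop with unit-time operations and job-dependent time lags, $O2|p_{ij}=1,l_i|\sum C_i$, is strongly NP-hard.
\end{theorem}

\end{document}
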